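# Coordinate minimization of smooth convex functions along a Schauder basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the method whose $k$-th sweep minimizes a convex function exactly along each of the first $N_k$ vectors of a Schauder basis in turn. The lengths $N_k$ are nondecreasing, tend to infinity, and may be infinite. For two classes of functions we determine exactly when the values always tend to the infimum. For convex functions with $\alpha$-Hölder derivative and bounded sublevel sets on a $(1+\alpha)$-smooth Banach space, the condition is $\sum N_k^{-1/\alpha}=\infty$, whatever the space and the basis. For strongly convex functions with Lipschitz gradient on $\ell^2$, with its canonical basis, it is $\sum 1/\log^2(N_k+1)=\infty$. In particular, the Gauss–Seidel method with complete sweeps can fail on $\ell^2$ with condition number arbitrarily close to $1$: the values stay away from the minimum, and the iterates do not converge even weakly.

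**Keywords:** Convex optimization, Schauder basis, Finitely determined function, Gauss–Seidel method, Whitney extension.

**MSC:** 46N10, 46B15, 90C25.

**Contents**

1. Introduction
2. Smooth convex functions on a Banach space
3. Strongly convex functions on a Hilbert space
4. Examples

## 1. Introduction

Let $E$ be a real Banach space with a Schauder basis $(e_j)_{j\ge1}$ and biorthogonal functionals $(e_j^*)$. We write
$$P_n(x)=\sum_{j=1}^n\langle e_j^*,x\rangle e_j,\qquad P_0=0,\qquad P_\infty=I.$$
A *schedule* is a nondecreasing sequence $(N_k)_{k\ge1}$ in $\{1,2,\dots\}\cup\{\infty\}$ which tends to $\infty$.

**Definition 1.** A sequence $(x^k)_{k\ge0}$ is a *Gauss–Seidel sequence* of $f:E\to\mathbb R$ for the schedule $(N_k)$ if, for every $k\ge1$, we have $x^k-x^{k-1}\in P_{N_k}(E)$ and the point
$$z^k_j:=x^{k-1}+P_j(x^k-x^{k-1})$$
minimizes $f$ on the line $z_j^k+\mathbb Re_j$ for each integer $1\le j\le N_k$. The sequence is *minimizing* if $f(x^k)\to\inf_E f$.

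The passage from $x^{k-1}$ to $x^k$ is the $k$-th *sweep*. It is *complete* if $N_k=\infty$. Two facts connect this definition with the work of Bachir, Fabre and Tapia-García [2].

(1) They call $f$ *finitely determined* if $f(a+P_n(x-a))\to f(x)$ for all $a,x$. This is continuity along the points visited by a sweep from $a$ to $x$. For real-valued convex functions it is equivalent to continuity [2, Theorem 1].

(2) They prove that a finitely determined convex function is minimal wherever all its partial derivatives vanish [2, Theorem 3]. For a differentiable convex function, coordinate minimization can therefore come to rest only at a minimum.

Partial derivatives thus recognize a minimum. We ask whether cancelling them one after another also finds it. In finite dimension, compactness gives a positive answer for smooth convex functions with bounded sublevel sets. In infinite dimension we show that the answer depends on how fast new coordinates are introduced, and we find the exact thresholds.

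Rates for finitely many coordinates or blocks are known; see for instance [3]. For quadratic functions of $N$ variables, the worst-case losses of order $\log^2N$ and $N$ are studied by Oswald [11] and by Sun and Ye [13]. The closest work with infinitely many directions is that of Griebel and Oswald [5], who prove convergence of relaxed greedy and randomized methods for quadratic functions on a Hilbert space. They mention the deterministic order $1;\,1,2;\,1,2,3;\dots$ but do not analyze it. We know of no earlier necessary and sufficient condition for such orders.

The counterexamples of Hundal [7] and of Bolte and Pauwels [4] concern the convergence of iterates. In ours the values themselves have the wrong limit, even for strongly convex functions.

The sufficiency proofs below use finite-dimensional estimates of a familiar kind, and the main work lies in the converses. These borrow four tools:

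- the construction of worst cases by interpolating a prescribed trajectory [14], here through the extension theorems of [1, 15];
- the argument of Lozanovskii's factorization [10];
- the dyadic mechanism of the Rademacher–Menshov theorem and of its sharpness [8];
- slow rotation through an orthonormal sequence at a summable cost, as in [7, 9].

Section 2 treats convex functions with $\alpha$-Hölder derivative and bounded sublevel sets on a $(1+\alpha)$-smooth space. There the method always succeeds if and only if $\sum N_k^{-1/\alpha}=\infty$ (Theorem 1). Section 3 treats strongly convex functions with Lipschitz gradient and the canonical basis of $\ell^2$. There the condition is $\sum1/\log^2(N_k+1)=\infty$, and it remains necessary for condition numbers arbitrarily close to $1$ (Theorem 2). Section 4 discusses particular schedules.

**Notation.** We put $K=\sup_n\|P_n\|$ and $x(j)=\langle e_j^*,x\rangle$. The Fréchet derivative of $f$ is $Df$. In the above series, a term with $N_k=\infty$ is zero. The letters $c,C$ denote positive constants which may change from line to line.

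## 2. Smooth convex functions on a Banach space

Fix $0<\alpha\le1$ and put $r=1+1/\alpha\ge2$. Let $\mathcal C_\alpha(E)$ be the class of differentiable convex functions on $E$ with $\alpha$-Hölder derivative and bounded sublevel sets. The space $E$ is *$(1+\alpha)$-smooth* if, for some equivalent norm, the function $F=\|\cdot\|^{1+\alpha}$ satisfies
$$F(x+y)+F(x-y)-2F(x)\le C\|y\|^{1+\alpha}\qquad(x,y\in E).\tag{1}$$
Every superreflexive space has this property for some $\alpha$ [12], and $L^p$ is $\min(p,2)$-smooth for $1<p<\infty$.

**Theorem 1.** *Let $E$ be a $(1+\alpha)$-smooth Banach space with a Schauder basis, and let $(N_k)$ be a schedule. The following are equivalent.*

(a) $\sum_kN_k^{-1/\alpha}=\infty$.

(b) *Every Gauss–Seidel sequence of every $f\in\mathcal C_\alpha(E)$ is minimizing.*

*If* (a) *fails, the counterexample can be chosen so that each line minimization has a unique solution.*

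We work with a norm satisfying (1) and normalize the basis. Two standard facts will be used. First, a continuous convex function satisfying (1) has an $\alpha$-Hölder derivative [1, Proposition 4.5]. Second, if $Df$ is $\alpha$-Hölder with constant $L$, then
$$f(x+y)\le f(x)+\langle Df(x),y\rangle+\tfrac L{1+\alpha}\|y\|^{1+\alpha}.$$
Minimizing in $y$ gives
$$f(x)-\inf f\ge c_L\|Df(x)\|^r,\qquad c_L=\tfrac{\alpha}{1+\alpha}L^{-1/\alpha}.\tag{2}$$

### 2.1. Sufficiency

**Lemma 1.** *Let $f$ be convex and differentiable, with bounded sublevel sets. Let $(x^k)$ be a Gauss–Seidel sequence for a schedule with all $N_k$ finite. Suppose that*
$$w_k\|Df(x^k)\circ P_{N_k}\|^r\le f(x^{k-1})-f(x^k),$$
*where $w_k>0$ and $\sum w_k=\infty$. Then $(x^k)$ is minimizing.*

*Proof.* The values $f(x^k)$ are nonincreasing, so $(x^k)$ is bounded. They are bounded below because $f$ has a continuous affine minorant. Summing the hypothesis gives $\liminf_k\|Df(x^k)\circ P_{N_k}\|=0$.

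Fix $x\in E$ and put $y=x^0+P_n(x-x^0)$. When $N_k\ge n$, we have $x^k-y\in P_{N_k}(E)$, and hence
$$f(x^k)-f(y)\le\|Df(x^k)\circ P_{N_k}\|\,\|x^k-y\|.$$
Thus $\lim_kf(x^k)\le f(x^0+P_n(x-x^0))$ for every $n$. Since $f$ is finitely determined, $\lim_k f(x^k)\le f(x)$. ∎

*Proof of Theorem 1,* (a)$\Rightarrow$(b). Condition (a) forces every $N_k$ to be finite. Fix $k$ and put $G_j=Df(z_j^k)-Df(z^k_{j-1})$ for $1\le j\le N_k$. The function $f-Df(z_j^k)$ is minimal at $z_j^k$, and $\langle Df(z_j^k),e_j\rangle=0$. Applying (2) to this function at $z^k_{j-1}$ gives
$$f(z^k_{j-1})-f(z_j^k)\ge c_L\|G_j\|^r.$$
Evaluation on the basis shows that $Df(x^k)\circ P_{N_k}=\sum_{j\le N_k}G_j\circ P_{j-1}$. By Hölder's inequality,
$$\|Df(x^k)\circ P_{N_k}\|^r\le K^rc_L^{-1}N_k^{1/\alpha}\big(f(x^{k-1})-f(x^k)\big).$$
Lemma 1 applies. ∎

### 2.2. Necessity

We prepare the construction with two lemmas and a reduction. The first lemma is the usual finite-dimensional argument for Lozanovskii's factorization. It needs no unconditionality.

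**Lemma 2.** *For each $n$ there is $u_n\in P_n(E)$ with $\|u_n\|\le1$ and $u_n(i)>0$ for $i\le n$, such that*
$$u_n^*:=\sum_{i=1}^n\frac{e_i^*}{n\,u_n(i)}$$
*has norm at most $K$.*

*Proof.* Let $u_n$ maximize $\prod_{i\le n}x(i)$ among the points of the unit ball of $P_n(E)$ with nonnegative coordinates. The maximum is positive. Differentiating the logarithm of the product along the segment from $u_n$ to any point $x$ of that ball gives $\langle u_n^*,x\rangle\le1$. Finally, $u_n^*=u_n^*\circ P_n$. ∎

The second lemma adds a strictness conclusion to the convex extension method of [1].

**Lemma 3.** *Let $(z_p)$ be a bounded family in $E$, and let $g_p\in E^*$, $f_p\in\mathbb R$. Put*
$$\Delta(p,q)=f_p-f_q+\langle g_q,z_q-z_p\rangle.$$
*Suppose that $\Delta(p,q)\ge c\|g_p-g_q\|^r$ for all $p,q$, and that $\inf_{p\ne q}\Delta(p,q)>0$ for each $q$. Then there is $f\in\mathcal C_\alpha(E)$ such that, for each $q$, $Df(z_q)=g_q$ and $z_q$ is the only minimizer of $f-g_q$.*

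*Proof.* Put $\ell_p(x)=f_p+\langle g_p,x-z_p\rangle$ and $\Phi_p(x)=\ell_p(x)+M\|x-z_p\|^{1+\alpha}$. For $M$ large, Young's inequality gives
$$\begin{aligned}
\Phi_p(x)-\ell_q(x)&=\Delta(p,q)+\langle g_p-g_q,x-z_p\rangle+M\|x-z_p\|^{1+\alpha}\\
&\ge\tfrac12\Delta(p,q)+\tfrac M2\|x-z_p\|^{1+\alpha}\\
&\ge\varepsilon_q\|x-z_q\|^{1+\alpha}.
\end{aligned}$$
Here $\varepsilon_q>0$ is independent of $p$ and $x$, by the second hypothesis and the boundedness of $(z_p)$.

Let $f$ be the convex envelope of $\inf_p\Phi_p$. Then
$$\ell_q+\varepsilon_q\|\cdot-z_q\|^{1+\alpha}\le f\le\ell_q+M\|\cdot-z_q\|^{1+\alpha}.$$
So $f$ is continuous, has bounded sublevel sets, and behaves as required at $z_q$.

The value $f(x)$ is the infimum of $\sum\lambda_i\Phi_{p_i}(x_i)$ over finite convex combinations $x=\sum\lambda_ix_i$. The $\Phi_p$ satisfy (1) with a common constant. Translating all the $x_i$ by $\pm y$ shows that $f$ satisfies (1) too. ∎

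*Remark 1.* Suppose that $N:=N_{k_0}<N_{k_0+1}$. Let $\tilde f$ be defined on $\ker P_N$, with basis $(e_j)_{j>N}$, and let $(x^k)$ be a Gauss–Seidel sequence of $\tilde f$ for the schedule $(N_{k_0+k}-N)_{k\ge1}$. Put
$$f(x)=\tilde f(x-P_Nx)+\tfrac12\|P_Nx\|^{1+\alpha}.$$
For $f$ and the original schedule, the first $k_0$ sweeps leave $x^0$ fixed, and the later ones reproduce $(x^k)$. Hence a counterexample for the shifted schedule gives one for $(N_k)$.

In the construction, every coordinate in use changes sign at each sweep. The derivative varies by only $O(1/n)$ per step in a sweep which moves $n$ coordinates. This allows $f$ to decrease by only $O(n^{-1/\alpha})$ during that sweep.

*Proof of Theorem 1,* (b)$\Rightarrow$(a). Suppose that $\sum N_k^{-1/\alpha}<\infty$. By Remark 1 we may assume that the $N_k$ are all finite or all infinite.

*Step 1: lengths and marked coordinates.* Put $s=\lceil1/\alpha\rceil$ and $n_0=300s$. In the finite case, monotonicity gives $N_k/k^\alpha\to\infty$. Choose $k_0\ge2$ such that $N_{k_0-1}<N_{k_0}$ and
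$$N'_k:=N_{k_0+k}\ge n_0(k+1)^\alpha\qquad(k\ge0).$$
In the infinite case put $N_k'=\infty$. Define
$$n_k=\min\{N_k',\lfloor 8n_{k-1}/7\rfloor\}\qquad(k\ge1).$$
Since $\lfloor8n/7\rfloor\ge9n/8$ for $n\ge n_0$, induction gives
$$n_{k-1}\le n_k\le\tfrac87n_{k-1},\qquad n_k\ge n_0(1+k/8)^\alpha.$$
Also $n_k^{-1/\alpha}\le (N_k')^{-1/\alpha}+\frac89n_{k-1}^{-1/\alpha}$, so $\sum n_k^{-1/\alpha}<\infty$.

For $k\ge0$ we choose sets of $s$ integers
$$A_k\subset(0,n_k/8],\qquad B_k\subset(n_k/2,5n_k/8]$$
such that the sets $S_k=A_k\cup B_k$ satisfy
$$|S_k\cap S_l|<s\qquad(k\ne l).\tag{3}$$
Given the earlier sets, pick $A_k$ and $B_k$ independently and uniformly. Each interval contains at least $n_k/9$ integers. So $S_k$ contains a prescribed set of size $s$ with probability at most $(9s/n_k)^s$. There are at most $4^sk$ such sets to avoid, and
$$4^sk(9s/n_k)^s\le8(36s/n_0)^s<1.$$
A suitable choice therefore exists.

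*Step 2: points, derivatives and values.* Let $\eta,\lambda\in(0,1)$ be small numbers, fixed in Step 3. Until then, constants do not depend on them. For $k\ge0$ put
$$x^k=(-1)^k\Big(\eta u_{n_k}+\sum_{i\in S_k}e_i\Big),\qquad
y^k=(-1)^k\Big(\eta u^*_{n_k}+\eta u^*_{n_{k+1}}+\sum_{i\in S_k}e_i^*\Big).$$
Both sequences are bounded.

Put $m_{-1}=-n_0$ and $m_k=m_{k-1}+n_k$, so that $m_0=0$. For an integer $p\ge0$, let $k(p)$ be the index $k$ with $m_{k-1}<p\le m_k$. Set
$$t_{k,i}=m_{k-1}+\min(i,n_k)\qquad(k\ge0,\ i\ge1).$$
Enumerate the trajectory by $z_0=x^0$ and
$$z_{t_{k,i}}=x^{k-1}+P_i(x^k-x^{k-1})\qquad(k,i\ge1).$$
Then $(z_p)$ is bounded, and
$$z_p(i)=x^k(i)\quad\text{when } t_{k,i}\le p<t_{k+1,i}.\tag{4}$$
Moreover $t_{k+1,i}-t_{k,i}\ge n_k$, with equality when $i\le n_k$.

Define
$$\theta_{k,i}(p)=\frac1{n_k}\max\{0,\min(p-t_{k,i},\,t_{k+1,i}-p)\},$$
$$g_p=\sum_{k\ge0}\sum_{i\ge1}\theta_{k,i}(p)\,y^k(e_i)\,e_i^*,\qquad f_p=-\lambda\sum_{j=1}^pn_{k(j)}^{-r}.$$
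For given $p$ and $i$, at most one $k$ contributes to $g_p$. By construction,
$$g_{t_{k,i}}(e_i)=0\qquad(k\ge0,\ i\ge1).\tag{5}$$

Regard the $k$-th term of $g_p$ as a function of a real variable $p$. It is continuous, piecewise affine, and zero outside $(m_{k-1},m_{k+1})$. Since $t_{k,i}$ and $t_{k+1,i}$ are nondecreasing in $i$, its derivative has the form $n_k^{-1}y^k\circ(Q-Q')$, where $Q,Q'$ are projections onto intervals of coordinates. These have norm at most $2K$. Consequently
$$\|g_p\|\le C,\qquad\|g_p-g_{p-1}\|\le C/n_{k(p)}.\tag{6}$$

*Step 3: the hypotheses of Lemma 3.* Let $p\neq q$, and write $k=k(q)$, $n=n_k$ and $v=|p-q|$.

*Case 1: $v>7n/8$.* Put $w=q-m_{k-1}$ and choose
$$(l,T)=\begin{cases}(k-1,B_{k-1})&\text{if } w<n/4,\\ (k,A_k)&\text{if } n/4\le w<3n/4,\\ (k,B_k)&\text{if } w\ge3n/4.\end{cases}$$
If $q=0$, the third alternative holds. In each alternative, $q-t_{l,i}\in[n_l/8,7n_l/8]$ for all $i\in T$. Hence
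$$\theta_{l,i}(q)\ge1/8\quad\text{and}\quad p\notin[t_{l,i},t_{l+1,i}]\qquad(i\in T).\tag{7}$$

Let $z'_p$ and $g'_q$ be the objects obtained with $\eta=0$. They differ from $z_p$ and $g_q$ by at most $C\eta$. The coordinates of $z_p'$ lie in $\{0,\pm1\}$, and $z_q'(i)=\operatorname{sign}g_q'(e_i)$ whenever $g_q'(e_i)\ne0$. So every coordinate contributes nonnegatively to $\langle g'_q,z_q'-z_p'\rangle$.

Suppose that $z_p'(i)=(-1)^l$ for all $i\in T$. The index $l'$ for which $t_{l',i}\le p<t_{l'+1,i}$ is either $k(p)-1$ or $k(p)$. By (4) it has the parity of $l$, so it is the same for all $i\in T$, and $T\subset S_{l'}$. Then (3) gives $l'=l$, contrary to (7).

Thus some $i\in T$ contributes at least $1/8$. We now fix $\eta$ so small that, throughout Case 1,
$$\langle g_q,z_q-z_p\rangle\ge1/10.\tag{8}$$
Since $|f_p-f_q|\le\lambda\sum_l n_l^{-1/\alpha}$, we get $\Delta(p,q)\ge1/20$ for small $\lambda$.

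*Case 2: $v\le7n/8$.* Consider a step $j$ with $\min(p,q)<j\le\max(p,q)$. Write $j=t_{l,i}$ with $l=k(j)$ and $i\le n_l$. Then $|l-k|\le1$, and
$$z_j-z_{j-1}=\delta_je_i,\qquad(-1)^l\delta_j\ge\eta\,u_{n_l}(i).$$

- If $j\le q$, then $q-j\le n_l$, so $g_q(e_i)=\theta_{l,i}(q)\,y^l(e_i)$.
- If $j>q$, then $j-q\le n_{l-1}$, so $g_q(e_i)=\theta_{l-1,i}(q)\,y^{l-1}(e_i)$.

Both $(-1)^ly^l(e_i)$ and $(-1)^{l-1}y^{l-1}(e_i)$ are at least $\eta/(n_lu_{n_l}(i))$. Hence every step contributes nonnegatively to $\langle g_q,z_q-z_p\rangle$. A step with $|q-j|\le n/3$ contributes at least $\eta^2|q-j|/(2n^2)$. Summing and adding $f_p-f_q$, we obtain
$$\Delta(p,q)\ge\begin{cases}c\eta^2v^2n^{-2}-C\lambda vn^{-r}&\text{if } p>q,\\ c\eta^2v(v-1)n^{-2}+c\lambda vn^{-r}&\text{if } p<q.\end{cases}$$
Recall that $r\ge2$. Fixing $\lambda$ small enough gives $\Delta(p,q)\ge c'(v/n)^r$ in both situations, with $c'>0$ independent of $p,q$. By (6), $\|g_p-g_q\|\le Cv/n$.

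The two cases and (6) establish the hypotheses of Lemma 3. Also, (8) shows that $\inf_q\|g_q\|>0$.

*Step 4: conclusion.* If all $N_k$ are infinite, take $f$ from Lemma 3. By (5), $(x^k)$ is a Gauss–Seidel sequence and each line minimizer is unique. By (2) it is not minimizing.

If the $N_k$ are finite, we add one point to account for the first $k_0$ sweeps. Put $b=N_{k_0}\ge n_0$. By (5), $g_0(e_b)=0$. Choose successively:

- $z_{-1}=z_0+ae_b$, with $a$ so large that $z_{-1}(b)-z_q(b)\ge1$ for all $q\ge0$;
- $f_{-1}$ so large that $\Delta(-1,q)\ge1$ for all $q\ge0$;
- $g_{-1}=a'e_b^*$, with $a'$ so large that $\Delta(q,-1)\ge1$ for all $q\ge0$.

Lemma 3 applies to the enlarged family. Started at $z_{-1}$, the method does not move until the last step of sweep $k_0$, which takes it to $x^0$. It then produces $x^1,x^2,\dots$, because $n_k\le N_{k_0+k}$. As before, the line minimizers are unique and the sequence is not minimizing. ∎

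## 3. Strongly convex functions on a Hilbert space

In this section $E=\ell^2$ with its canonical basis. A function $f$ is *$\mu$-strongly convex*, where $\mu>0$, if $f-\frac\mu2\|\cdot\|^2$ is convex. The long steps of Section 2 are now too expensive, and the threshold changes.

**Theorem 2.** *Let $(N_k)$ be a schedule.*

(i) *If $\sum_k1/\log^2(N_k+1)=\infty$, then every Gauss–Seidel sequence of every strongly convex function on $\ell^2$ with Lipschitz gradient converges in norm to the minimizer.*

(ii) *If the series converges, then for every $\varepsilon\in(0,1)$ there is a function*
$$f=\tfrac12\|\cdot\|^2+\phi,\qquad\operatorname{Lip}(\nabla\phi)\le\varepsilon,$$
*with a Gauss–Seidel sequence which is not minimizing and does not converge weakly.*

The function in (ii) is $(1-\varepsilon)$-strongly convex and has a $(1+\varepsilon)$-Lipschitz gradient. In particular, the sequence is determined by its starting point.

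### 3.1. Sufficiency

*Proof of Theorem 2* (i). We use the dyadic argument of Rademacher and Menshov. All $N_k$ are finite. Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient. Fix $k$, write $z_j=z_j^k$, and put
$$U(a,b)^2=\sum_{a<j\le b}\langle\nabla f(z_b)-\nabla f(z_j),e_j\rangle^2.$$
Then $U(a,a+1)=0$, and for $a<m<b$,
$$U(a,b)\le\big(U(a,m)^2+U(m,b)^2\big)^{1/2}+L\|z_b-z_m\|.$$
The increments of $(z_j)$ are orthogonal. By induction, $U(a,b)\le L\nu\|z_b-z_a\|$ whenever $b-a\le2^\nu$.

Now $U(0,N_k)=\|P_{N_k}\nabla f(x^k)\|$, and each step decreases $f$ by at least $\frac\mu2\|z_j-z_{j-1}\|^2$. Therefore
$$\|P_{N_k}\nabla f(x^k)\|^2\le\frac{2L^2}{\mu}\lceil\log_2N_k\rceil^2\big(f(x^{k-1})-f(x^k)\big).$$
By Lemma 1 with $r=2$, the sequence is minimizing. Strong convexity gives norm convergence. ∎

### 3.2. A trajectory without a limit

Assume from now on that the series converges. All constants, including those in $O(\cdot)$, are absolute, and $\varepsilon$ is smaller than a suitable absolute constant. It suffices to obtain $\operatorname{Lip}(\nabla\phi)\le C\varepsilon$.

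**Step sizes.** By Remark 1 with $\alpha=1$, we may assume that the sum of the series is as small as we wish. This is clear if some $N_k$ is infinite. Otherwise there are arbitrarily large $k_0$ with $N_{k_0+1}-N_{k_0}\ge\sqrt{N_{k_0+1}}$, since the contrary would give $N_k=O(k^2)$. For such a $k_0$ we have $N_k-N_{k_0}\ge\sqrt{N_k}$ for all $k>k_0$, so the shifted series is at most four times a tail of the original one.

Thus, given $\eta>0$, we may assume that the nonincreasing numbers $b_k=1/(\varepsilon^2\log_2N_k)$ satisfy $\sum b_k^2\le\eta^2$. Define
$$h_0=\eta,\qquad h_k=\max\Big\{b_k,\frac{h_{k-1}}{1+\varepsilon h_{k-1}}\Big\}.$$
This sequence is nonincreasing, and $\sum h_k=\infty$ because $1/h_k\le1/\eta+\varepsilon k$.

If $h_\nu=b_\nu$ for some $\nu\in[k/2,k]$, then $h_k\le b_{\lceil k/2\rceil}$. Otherwise $1/h_k\ge1/\eta+\varepsilon k/2$. Hence $\sum_{k\ge1}h_k^2\le2\eta^2+2\eta/\varepsilon$. For small $\eta$ we obtain
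$$\sum_{k\ge1}h_k^2\le\varepsilon^4,\qquad1\le\frac{h_k}{h_{k+1}}\le1+\varepsilon h_k,\qquad N_k\ge2^{1/(\varepsilon^2h_k)}.\tag{9}$$
Put $\tau_k=2+\varepsilon(h_1+\dots+h_k)$ for $k\ge0$. Then $\tau_k\to\infty$ and $\tau_k-\tau_{k-1}\to0$.

**Blocks.** Identify $x\in\ell^2$ with the complex sequence $\big(x(2t-1)+\mathrm i\,x(2t)\big)_{t\ge1}$, whose entries we call *cells*. The inner product remains the real one.

An integer $m\ge1$ is *active* in sweep $k\ge1$ if $|\tau_k-m|<3$. Each $m$ is active in finitely many sweeps, and in at least one. If $l$ is the last of them, put
$$R_m=\lceil1/(\varepsilon h_l)\rceil,\qquad n_m=4^{R_m}.$$
The sequence $(R_m)$ is nondecreasing. By (9), $h_k/h_l\le\exp(\tau_{l-1}-\tau_{k-1})$ for $k\le l$. Hence
$$\frac1{\varepsilon h_k}\le R_m\le\frac C{\varepsilon h_k}\qquad\text{if $m$ is active in sweep $k$.}\tag{10}$$

Set the first cell aside. Divide the other cells into consecutive blocks $I_1,I_2,\dots$ with $|I_m|=n_m$, and put $u_m=n_m^{-1/2}\mathbf 1_{I_m}$. If $m$ is active in sweep $k$, then $m\le5+k\le5+h_k^{-2}\le5+R_m^2$. So the last real coordinate of $I_m$ has index at most
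$$2+2m4^{R_m}\le2^{CR_m}\le N_k,\tag{11}$$
by (9) and (10).

**A curve through the blocks.** Let $B$ be the cubic B-spline, the fourfold convolution of $\mathbf 1_{[-1/2,1/2]}$. It is nonnegative, of class $C^2$, and zero outside $(-2,2)$. It satisfies $\sum_{m\in\mathbb Z}B(\tau-m)=1$ and $\sum_{m\in\mathbb Z}mB(\tau-m)=\tau$.

For $\tau\ge2$, the vector $\sum_{m\ge1}B(\tau-m)u_m$ has norm in $[1/2,1]$. Let $a(\tau)$ be its normalization. Then $\|a'\|,\|a''\|\le C$ and $\langle a,a'\rangle=0$. Moreover,
$$\|a(\tau)-a(\sigma)\|\ge c\min(1,|\tau-\sigma|).$$
Indeed, the two vectors are orthogonal if $|\tau-\sigma|\ge4$. Otherwise the inner product of their difference with $\sum_{|m-\tau|<6}(m-\tau)u_m$ has modulus at least $|\tau-\sigma|$.

**The trajectory.** Let $\zeta_0=1$ and $\zeta_k=\zeta_{k-1}/(1-\mathrm ih_k)$. Then $\zeta_k-\zeta_{k-1}=\mathrm ih_k\zeta_k$ and $1-\varepsilon^4\le|\zeta_k|^2\le1$. Define
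$$x^k=\beta_ke_1+\zeta_k\,a(\tau_k),\qquad\beta_k=\varepsilon\cos\tau_k,\qquad d^k=x^k-x^{k-1}.$$
We can write
$$d^k=(\beta_k-\beta_{k-1})e_1+\mathrm ih_kw^k,\qquad w^k=\sum_{m\text{ active}}\gamma^k_mu_m,\quad\gamma_m^k\in\mathbb C.\tag{12}$$
In particular, $d^k\in P_{N_k}(\ell^2)$ by (11). Taylor's formula gives
$$w^k=\zeta_k\big(a(\tau_k)-\mathrm i\varepsilon a'(\tau_k)\big)+O(\varepsilon h_k).\tag{13}$$
Thus $d^k=\mathrm ih_kx^k+O(\varepsilon h_k)$ and $\|d^k\|=(1+O(\varepsilon))h_k$. Together with (9), this gives
$$\|d^l-d^k\|\le\big(\tfrac1{20}+C\varepsilon\big)h_k\le\tfrac1{10}\|d^k\|\quad\text{if } k\le l\text{ and } h_{k+1}+\dots+h_l\le\tfrac1{20}.\tag{14}$$

With $\kappa=\langle a(\tau_k),a(\tau_l)\rangle\in[0,1]$, we have
$$\|\zeta_ka(\tau_k)-\zeta_la(\tau_l)\|^2=\kappa|\zeta_k-\zeta_l|^2+(1-\kappa)(|\zeta_k|^2+|\zeta_l|^2).$$
The right side is at least $\frac12|\zeta_k-\zeta_l|^2$ and at least $\frac12\|a(\tau_k)-a(\tau_l)\|^2$. Hence
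$$|\zeta_k-\zeta_l|+\min(1,|\tau_k-\tau_l|)\le C\|x^k-x^l\|.\tag{15}$$

Let $z_j^k=x^{k-1}+P_jd^k$ and $Z_k=\{z^k_j:j\ge0\}$. This finite set contains $x^{k-1}$ and $x^k$. The next lemma says that the trajectory does not return close to itself.

**Lemma 4.** *If $y\in Z_k$, $z\in Z_l$ and $k<l$, then*
$$\Lambda^2:=\|x^k-y\|^2+\sum_{k<\nu<l}\|d^\nu\|^2+\|z-x^{l-1}\|^2\le C\|z-y\|^2.$$
*In particular, different sets $Z_k$ meet only at the common endpoints of consecutive sweeps.*

*Proof.* If $h_{k+1}+\dots+h_l>1/20$, then (15) and (9) give $\|z-y\|\ge c\varepsilon-4\varepsilon^2$, while $\Lambda\le2\varepsilon^2$.

Otherwise, (14) applies to all the sweeps involved. Write $y=z^k_j$ and $z=z^l_{j'}$, so that
$$z-y=(I-P_j)d^k+\sum_{k<\nu<l}d^\nu+P_{j'}d^l.$$
If $l=k+1$ and $j'\le j$, the two terms are orthogonal and $\Lambda=\|z-y\|$. In the remaining cases,
$$\begin{aligned}\langle z-y,d^k\rangle&\ge\|(I-P_j)d^k\|^2+\|P_{j'}d^k\|^2+\Big(l-k-1-\frac{l-k}{10}\Big)\|d^k\|^2\\&\ge\tfrac25(l-k)\|d^k\|^2.\end{aligned}$$
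Since $\Lambda\le2(l-k)\|d^k\|$, the result follows. ∎

### 3.3. Construction of the function

A *jet* on $Y\subset\ell^2$ is a pair of maps $\varphi:Y\to\mathbb R$ and $G:Y\to\ell^2$. Put
$$T(y,z)=\varphi(z)-\varphi(y)-\langle G(y),z-y\rangle.$$
We call the jet *$\delta$-admissible* if
$$\|G(y)-G(z)\|\le\delta\|y-z\|,\qquad|T(y,z)|\le\delta\|y-z\|^2\qquad(y,z\in Y).$$
Since $T(y,z)+T(z,y)=\langle G(z)-G(y),z-y\rangle$, it suffices, up to a factor $2$, to check the second inequality for one ordering of each pair.

**Lemma 5** (Wells [15]; see [1, Theorem 3.4]). *A $\delta$-admissible jet on a subset of a Hilbert space is the restriction of $(F,\nabla F)$ for some function $F$ on the whole space with $\operatorname{Lip}(\nabla F)\le5\delta$.*

The cited theorem gives $\operatorname{Lip}(\nabla F)\le M$ provided that, for all $y,z\in Y$,
$$\tfrac12\big(T(y,z)-T(z,y)\big)\le\tfrac M4\|y-z\|^2-\tfrac1{4M}\|G(y)-G(z)\|^2.$$
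Admissibility implies this with $M=5\delta$.

**Lemma 6.** *Let $\{x^{k-1},x^k\}\subset Y_k\subset Z_k$ for $k\ge1$. Suppose that a jet on $\bigcup_kY_k$ is $\delta$-admissible on each $Y_k$, and that $\|G\|\le\delta h_k$ on $Y_k$. Then it is $C\delta$-admissible on the union.*

*Proof.* Let $y\in Y_k$ and $z\in Y_l$ with $k<l$, and let $\Lambda$ be as in Lemma 4. If $l=k+1$, then $\|G(y)-G(z)\|\le2\delta\Lambda$, and
$$T(y,z)=T(y,x^k)+T(x^k,z)+\langle G(x^k)-G(y),z-x^k\rangle$$
has modulus at most $2\delta\Lambda^2$.

If $l\ge k+2$, then $\sum_{\nu=k}^lh_\nu^2\le C\Lambda^2$. The oscillation of $\varphi$ on $Y_\nu$ is at most $C\delta h_\nu^2$. Hence $|\varphi(z)-\varphi(y)|\le C\delta\Lambda^2$ and $\|G(y)\|+\|G(z)\|\le C\delta\Lambda$. In both cases Lemma 4 finishes the proof. ∎

For a differentiable function $F$, define its *residual* in sweep $k$ by
$$\mathcal R_k(F)=\big(\langle\nabla F(z_j^k),e_j\rangle\big)_{j\ge1}.$$
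This belongs to $\ell^2$, since $z_j^k=x^k$ for large $j$, and it is linear in $F$. We want $\mathcal R_k(f)=0$ for all $k$.

The first proposition below brings the residual close to $w^k$. The second cancels $w^k$ approximately, and the third removes the remaining error.

**Proposition 1.** *There is $\psi$ with $\operatorname{Lip}(\nabla\psi)\le C\varepsilon$ such that*
$$\big\|\mathcal R_k\big(\tfrac12\|\cdot\|^2+\psi\big)-w^k\big\|\le C\varepsilon h_k\qquad(k\ge1).$$

*Proof.* On $\{x^k:k\ge0\}$ prescribe
$$\varphi(x^k)=-\beta_k^2/2,\qquad G(x^k)=-\beta_ke_1-\mathrm i\varepsilon\zeta_ka'(\tau_k).$$
By (15), both $|\beta_k-\beta_l|$ and $\|G(x^k)-G(x^l)\|$ are at most $C\varepsilon\|x^k-x^l\|$. Using $\langle a',a\rangle=0$, we find
$$T(x^k,x^l)=-\tfrac12(\beta_l-\beta_k)^2+\varepsilon\operatorname{Re}\big(\mathrm i\zeta_k\overline{(\zeta_l-\zeta_k)}\big)\,\langle a'(\tau_k),a(\tau_l)-a(\tau_k)\rangle.$$
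By (15) again, the jet is $C\varepsilon$-admissible.

Let $V$ be the closed real span of $e_1$ and the vectors $u_m,\mathrm iu_m$. Let $\Pi$ be the orthogonal projection onto $V$. Extend the jet within $V$ by Lemma 5, and compose with $\Pi$ to obtain $\psi$. Its gradient takes values in $V$.

We have $\mathcal R_k(\frac12\|\cdot\|^2)=x^k$, and $x^k+G(x^k)=w^k+O(\varepsilon h_k)$ by (13). It remains to bound the sequence
$$\big(\langle\nabla\psi(z_j^k)-\nabla\psi(x^k),e_j\rangle\big)_{j\ge1}.$$

- In the first cell and the active blocks, its entries have modulus at most $C\varepsilon h_k\|\Pi e_j\|$. There are at most six active blocks, so these numbers $\|\Pi e_j\|^2$ have sum at most $13$.
- In the earlier blocks, $z_j^k=z_1^k$. These entries have total norm at most $\|\nabla\psi(z_1^k)-\nabla\psi(x^k)\|\le C\varepsilon h_k$.
- In the later blocks, $z_j^k=x^k$ and the entries vanish. ∎

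**Proposition 2.** *There is $\chi$ with $\operatorname{Lip}(\nabla\chi)\le C\varepsilon$ such that $\|\mathcal R_k(\chi)-w^k\|\le C\varepsilon h_k$ for all $k\ge1$.*

*Proof.* For $n=4^R$ and $0\le p\le n$, define $v_p\in\mathbb R^n$ by
$$v_p(t)=\sigma_p\sum_{s=1}^R\big(1-2^{-s}|t-p|\big)_+,\qquad\sigma_p=\min\{1,2^{-R}p,2^{-R}(n-p)\}.$$
When $p$ is replaced by $q$, the $s$-th summand changes in Euclidean norm by at most $C\min(2^{s/2},2^{-s/2}|p-q|)$. The whole sum has norm at most $C2^{R/2}$, and $|\sigma_p-\sigma_q|\le2^{-R/2}|p-q|^{1/2}$. Summing geometric series gives
$$v_0=v_n=0,\qquad\|v_p-v_q\|\le C|p-q|^{1/2},\qquad v_p(p)=\sigma_pR\quad(p\ge1).\tag{16}$$
Let $v_p^m$ denote these vectors for $R=R_m$, placed on the cells of $I_m$.

Put $Y_k=\{z^k_{2t}:t\ge0\}$. For $y=z^k_{2t}$, let $p_m$ be the number of cells of $I_m$ among the first $t$ cells. Prescribe
$$\varphi(y)=0,\qquad G(y)=\sum_{m\text{ active}}\frac{\gamma_m^k}{R_m\sqrt{n_m}}\,v^m_{p_m}.$$
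Then $G(x^{k-1})=G(x^k)=0$.

Let $z\in Y_k$ have the corresponding counts $q_m$. By (12), the restriction of $z-y$ to an active block $I_m$ is $\pm\mathrm ih_k\gamma^k_mn_m^{-1/2}$ times the indicator of $|p_m-q_m|$ cells. The restriction of $G(y)$ is $\gamma_m^k$ times a real vector. Thus $\langle G(y),z-y\rangle=0$. By (16) and (10),
$$\|G(y)-G(z)\|^2\le C\sum_{m\text{ active}}\frac{|\gamma_m^k|^2|p_m-q_m|}{R_m^2n_m}\le C\varepsilon^2\|y-z\|^2.$$
In particular, $G$ is well defined and $\|G\|\le C\varepsilon h_k$ on $Y_k$. Lemmas 6 and 5 give an extension $\chi$ with $\operatorname{Lip}(\nabla\chi)\le C\varepsilon$.

Let $\tilde w$ be the vector whose $t$-th cell is the $t$-th cell of $G(z^k_{2t})$. Since $\|z^k_{2t}-z^k_{2t-1}\|=|d^k(2t)|$, we have $\|\mathcal R_k(\chi)-\tilde w\|\le C\varepsilon\|d^k\|$. In a block of length $4^R$, at most $2^{R+1}$ indices have $\sigma_p\ne1$. Therefore
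$$\|\tilde w-w^k\|^2\le\sum_{m\text{ active}}2^{1-R_m}|\gamma_m^k|^2\le C\sum_{m\text{ active}}R_m^{-2}|\gamma_m^k|^2\le C\varepsilon^2h_k^2.\qquad∎$$

**Proposition 3.** *Let $\rho^k\in\ell^2$ satisfy $\|\rho^k\|\le\delta h_k$ for $k\ge1$. There is $\xi$ with $\operatorname{Lip}(\nabla\xi)\le C\delta$ such that $\mathcal R_k(\xi)=\rho^k$ for all $k\ge1$.*

*Proof.* Assign to $z_j^k$ the time
$$s_j^k=k-1+\|P_jd^k\|^2/\|d^k\|^2\in[k-1,k].$$
By Lemma 4, this time depends only on the point. By (14), the normalizations of $d^k$ and $d^{k+1}$ differ by at most $1/5$. Hence $s_j^{k+1}-s_j^k\ge1/2$.

Put $s_j^0=-1$ and $\rho^0=0$. For $j\ge1$, let $\Gamma_j$ be the piecewise affine function with nodes $s_j^k$ and values $\Gamma_j(s_j^k)=\rho^k(j)$, for $k\ge0$. On $[k-1,k]$, both $|\Gamma_j|$ and $|\Gamma_j'|$ are bounded by
$$2\big(|\rho^{k-1}(j)|+|\rho^k(j)|+|\rho^{k+1}(j)|\big).$$
So on this interval the $\ell^2$-valued map $\Gamma=(\Gamma_j)_j$ is bounded by $C\delta h_k$ and is $C\delta h_k$-Lipschitz.

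List the distinct points of $\bigcup_kZ_k$ as $y_0,y_1,\dots$, with increasing times $s_0<s_1<\cdots$. Prescribe
$$G(y_p)=\Gamma(s_p),\qquad\varphi(y_p)=\sum_{\nu=1}^p\langle G(y_{\nu-1}),y_\nu-y_{\nu-1}\rangle.$$
Let $y_p,y_q\in Z_k$ with $p<q$. Then $s_q-s_p\le1$ and $\|y_q-y_p\|^2=\|d^k\|^2(s_q-s_p)$. It follows that
$$\|G(y_q)-G(y_p)\|\le C\delta h_k(s_q-s_p)\le C\delta\|y_q-y_p\|.$$
Summation by parts gives
$$|T(y_p,y_q)|=\Big|\sum_{p<\nu<q}\langle G(y_\nu)-G(y_{\nu-1}),y_q-y_\nu\rangle\Big|\le C\delta h_k(s_q-s_p)\|d^k\|\le C\delta\|y_q-y_p\|^2.$$
Lemmas 6 and 5 give an extension $\xi$. Its residual in sweep $k$ has entries $\Gamma_j(s_j^k)=\rho^k(j)$. ∎

*Proof of Theorem 2* (ii). By Propositions 1 and 2, the vectors
$$\rho^k=\mathcal R_k\big(\tfrac12\|\cdot\|^2+\psi-\chi\big)$$
satisfy $\|\rho^k\|\le C\varepsilon h_k$. Take $\xi$ from Proposition 3 and put
$$\phi=\psi-\chi-\xi,\qquad f=\tfrac12\|\cdot\|^2+\phi.$$
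Then $\operatorname{Lip}(\nabla\phi)\le C\varepsilon<1$, so $f$ is strongly convex. Since $\mathcal R_k(f)=0$ and $d^k\in P_{N_k}(\ell^2)$ for all $k$, the sequence $(x^k)$ is a Gauss–Seidel sequence of $f$.

Its coordinate $x^k(1)=\varepsilon\cos\tau_k$ has no limit, so it does not converge weakly. A minimizing sequence of a continuous strongly convex function converges in norm, so $(x^k)$ is not minimizing. ∎

## 4. Examples

*Example 1 (complete sweeps).* Let $N_k=\infty$ for all $k$. For every Schauder basis of every superreflexive space, Theorem 1 gives a convex function with Hölder derivative and bounded sublevel sets on which the method fails. For the canonical basis of $\ell^2$, Theorem 2 gives a strongly convex one with condition number arbitrarily close to $1$. These functions are finitely determined, so the optimality criterion of [2] applies to them.

*Example 2 (the order $1;\,1,2;\,1,2,3;\dots$).* Here $N_k=k$. On a $(1+\alpha)$-smooth space, this order succeeds on all of $\mathcal C_\alpha(E)$ exactly when $\alpha=1$. Even then it is close to the threshold, since $N_k=\lceil k\log^2(k+1)\rceil$ fails.

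*Example 3 (fast growth).* Let $N_k=\lceil\exp(k^\gamma)\rceil$ with $\gamma>0$. This schedule succeeds for all strongly convex functions with Lipschitz gradient on $\ell^2$ exactly when $\gamma\le1/2$. Doubling the number of coordinates after each sweep can fail.

*Example 4 (quadratic functions).* For complete sweeps, the function in Theorem 2 (ii) cannot be quadratic. The following proof is a standard argument for products of projections; compare [6].

*Proof.* After a translation, $f(x)=\frac12\langle Ax,x\rangle$ up to a constant, where $A$ is bounded, symmetric and satisfies $A\ge\mu I$. The steps of a complete sweep are square summable. So the sweep defines a linear operator $S$ with
$$\tfrac\mu2\|x-Sx\|^2\le f(x)-f(Sx).$$
Thus $S$ is a contraction for the Hilbert norm $\langle Ax,x\rangle^{1/2}$, and $S^k(I-S)\to0$ pointwise. At a fixed point of $S$ all partial derivatives of $f$ vanish, so the only fixed point is $0$. A Hilbert space contraction and its adjoint have the same fixed points. Hence $I-S$ has dense range, and $S^k\to0$ pointwise. ∎
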